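# Stochastic gradient descent for logistic regression without separability

Claude

*Autonomous unpublished manuscript*

## Abstract

When only part of the data is linearly separable, the logistic risk has no minimizer and the noise in stochastic gradient descent (SGD) never dies out. This work shows that SGD nevertheless follows batch gradient descent. Firstly, for every bounded distribution whose separable part has a margin, SGD converges in direction almost surely under any bounded, non-summable step sizes. With a suitable schedule, its last iterate has excess population risk $O(\ln(1/\delta)/t)$. Secondly, for every finite sample without a minimizer, SGD is within distance $O(\ln\ln(1/\delta))$ of gradient descent at any given time, with probability $1-\delta$. With a constant step size, its squared directional error is almost surely $O((\ln\ln t/\ln t)^2)$, and this rate is attained whenever the non-separable part is nontrivial.

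## 1 Overview

For a labeled example $(x,y)$, write $z:=yx\in\mathbb R^d$. Let $\mu$ be a population or empirical distribution of $z$ with $|z|\le1$. Its logistic risk is

$$\mathcal R(w):=\mathbb E\,\ell(\langle w,z\rangle),\qquad \ell(m):=\ln(1+e^{-m}),\qquad \varphi(m):=-\ell'(m)=\frac1{1+e^m}.$$

SGD draws independent $z_j\sim\mu$ and sets $w_{j+1}:=w_j+\eta_j\varphi(\langle w_j,z_j\rangle)z_j$, starting from $w_0=0$. Let $w^{\rm GD}_j$ denote the iterates of gradient descent (GD) on $\mathcal R$ with the same start and step sizes. Throughout, the step sizes are bounded and $\tau_t:=\sum_{j<t}\eta_j\to\infty$.

Ji and Telgarsky (2018) showed that a finite sample splits into two parts. One spans a subspace $S$, over which its risk has a unique minimizer $\bar v$. The other is separated with margin $\gamma>0$ by a maximum margin direction $\bar u\in S^\perp$. Their main theorem states that GD with $\eta_j=1/\sqrt{j+1}$ approaches $\bar v$ over $S$, and approaches $\bar u$ in direction with squared error $O(\ln\ln t/\ln t)$. For SGD they bounded only the risk, and only under separability. They asked for the risk of SGD without separability, whether its parameters converge, and how large the angle between SGD and GD is.

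This work answers these questions for distributions which split in the same way. Such distributions are said to have a *partial margin* (Section 2.1). They include all distributions separable with a margin, and all finite samples whose risk has no minimizer.

**Theorem 1.1 (Simplification of Theorems 2.2 and 2.5).** Suppose $\mu$ has a partial margin.

1. **(Convergence in risk.)** There are $\eta_*,c>0$ such that for any large horizon $t$ and any $\delta\in[t^{-c\ln t},1/2]$, SGD with $\eta_j=\min\{\eta_*,\,t/(j-t/2)_+^2\}$ satisfies, with probability at least $1-\delta$,
$$\max\Big\{\mathcal R(w_t)-\inf\mathcal R,\ |\Pi_Sw_t-\bar v|^2\Big\}=O\Big(\frac{\ln(1/\delta)}t\Big).$$
2. **(Convergence in parameters.)** For any step sizes as above, $w_t/|w_t|\to\bar u$ and $|w_t-w^{\rm GD}_t|^2=O(\ln\tau_t)$ almost surely.

On a finite sample, the parameters can be located much more precisely.

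**Theorem 1.2 (Simplification of Theorems 3.3, 3.5 and 3.6).** Let $\mu$ be uniform on any finite sample whose risk has no minimizer, and run SGD with any step sizes as above.

1. **(Convergence in direction.)** With probability at least $1-\delta$, simultaneously for all large $t$,
$$\Big|\frac{w_t}{|w_t|}-\bar u\Big|^2=O\bigg(\Big(\frac{\ln\ln(\tau_t/\delta)}{\ln\tau_t}\Big)^2\bigg).$$
2. **(Distance to GD.)** For each $t$, with probability at least $1-\delta$, $|w_t-w_t^{\rm GD}|=O(\ln\ln(16/\delta))$, with a constant independent of $t$. The angle between the two iterates is thus $O(\ln\ln(16/\delta)/\ln\tau_t)$.
3. **(Tightness.)** If $S\ne\{0\}$ and the step size is constant, then the dependence on $\delta$ in part 2 is optimal, and almost surely
$$0<\limsup_{t\to\infty}\frac{\ln t}{\ln\ln t}\,\Big|\frac{w_t}{|w_t|}-\bar u\Big|<\infty.$$

These results go beyond those of Ji and Telgarsky (2018) in three respects.

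1. SGD needs no separability. The upper bounds also hold for every batch size, with GD as a special case.
2. The directional rate is the square of theirs, and the step sizes need not decay or be small.
3. The risk bound is for the last iterate and has no $\ln(t)^2$ factor.

In exchange, the constants here depend on more of the data than $\gamma$ and the sample size, and those in Theorem 1.2 may be exponential in $d$. The exponential loss and the path of constrained optima, which that work also treats, are not revisited.

The remaining sections proceed as follows.

**Population risk (Section 2).** Two coupled exponential potentials keep SGD near a deterministic path in $S^\perp$. Near that path, the reciprocal of the separable part's exponential risk grows linearly.

**Empirical risk (Section 3).** A form of the perceptron cycling theorem is applied to the *difference* between SGD and this path. It gives a deterministic bound for every order of the examples, which is then sharpened for random orders.

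**Open problems (Section 4) and appendices.** Section 4 lists what remains unresolved. The appendices complete the proofs.

### 1.1 Related work

On separable samples, Soudry et al. (2018) proved that GD equals $\bar u\ln(t)/\gamma+O(\ln\ln t)$, with a bounded remainder for almost all samples. Lemma 3.4 is a continuous-time version of their result, with a different proof. Wu et al. (2023) allow any constant step size on separable data. Without separability, Ji et al. (2020) treat GD for general losses, and Meng et al. (2024) show that GD with large steps can cycle.

The closest result for SGD is due to Nacson et al. (2019). They obtain a bounded remainder with or without replacement, for almost all *separable* samples and a small constant step. Separability also underlies the SGD guarantees of Shamir (2021), Wu et al. (2024) and Kale et al. (2026). It makes the gradient noise vanish along the path, which fails once $S\neq\{0\}$. Telgarsky (2022) gives high-probability bounds on general data, at a $1/\sqrt t$ rate unless the problem is nearly realizable. The $1/t$ rates of Rakhlin et al. (2012) and Bach (2014) require a minimizer. The idea of holding the step size for half the horizon and then decaying it appears in Stich (2019).

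Exponential drift arguments go back at least to Hajek (1982). The cycling theorem says that the perceptron stays bounded on any finite sample (Block and Levin, 1970; see also Amaldi and Hauser, 2005). Lemma 3.1 is a variant of the convex sets and functions used to prove Lipschitz continuity of polyhedral reflection maps (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001). What is new here is the use of these tools to compare SGD with a path that escapes to infinity.

## 2 Stochastic gradient descent for non-separable risk minimization

All methods considered have the form

$$w_0:=0,\qquad w_{j+1}:=w_j+\eta_j\int\varphi(\langle w_j,z\rangle)\,z\,\mu_j(dz),$$

where each $\mu_j$ is a probability measure. The step sizes $\eta_j\in(0,\bar\eta]$ are deterministic, and $\bar\eta\ge1$ is arbitrary. Let $\mathbb E_j$ denote expectation given $\mu_0,\dots,\mu_{j-1}$. The sampling is *unbiased* if $\mathbb E_j\mu_j=\mu$. This covers SGD, minibatch SGD and GD, and is assumed throughout this section.

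Positive constants $c,C$ depend only on the data and $\bar\eta$, and may change between lines. The notation $a\asymp b$ means $cb\le a\le Cb$. Always $\delta\in(0,1/2]$. The following bounds are used freely:

$$\tfrac12\min\{1,e^{-m}\}\le\varphi(m)\le\min\{1,e^{-m}\},\qquad m\varphi(m)\le1.$$

### 2.1 Problem structure

The distribution $\mu$ has a *partial margin* if there is a subspace $S$ with $\mu(S)<1$ such that:

- (a) $\mu(z\in S,\ \langle v,z\rangle<0)>0$ for every nonzero $v\in S$;
- (b) some $w\in S^\perp$ satisfies $\langle w,z\rangle\ge1$ for almost every $z\notin S$.

This is assumed from now on. Let $\hat w$ be the shortest vector satisfying (b), and set $\gamma:=1/|\hat w|$ and $\bar u:=\gamma\hat w$.

By Theorem 3.1 of Ji and Telgarsky (2018), every finite sample has a partition into two parts with the following properties. The risk of the first part has compact sublevel sets over that part's span $S$, and the second part is strictly separated by a vector in $S^\perp$. These properties give (a) and (b). The second part is nonempty exactly when the risk has no minimizer.

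By (a) and compactness of the unit sphere, there is $\kappa>0$ with

$$\mu\big(z\in S,\ \langle v,z\rangle\le-\kappa|v|\big)\ge\kappa\qquad\text{for all nonzero }v\in S.\tag{1}$$

Hence $\mathcal R_S(v):=\mathbb E[\mathbf 1_{z\in S}\,\ell(\langle v,z\rangle)]$ is coercive over $S$, with positive definite Hessian and a unique minimizer $\bar v$ there. Moving from $\bar v$ along $\hat w$ shows $\inf\mathcal R=\mathcal R_S(\bar v)$.

Let $\Pi_S,\Pi_\perp$ be the orthogonal projections onto $S,S^\perp$. Write $s_j:=\Pi_Sw_j$, $p_j:=\Pi_\perp w_j$ and $\mathbb E_cf:=\int_{z\notin S}f\,d\mu$. The iterates are compared with the following gradient flow in $S^\perp$:

$$F(p):=\mathbb E_c\,e^{-\langle\bar v+p,z\rangle},\qquad \dot q=-\nabla F(q)=\mathbb E_c\big[e^{-\langle\bar v+q,z\rangle}\Pi_\perp z\big],\qquad q(0)=0.$$

**Lemma 2.1.** Over $S^\perp$, $\gamma F\le|\nabla F|\le F$ and $\|\nabla^2F\|\le F$. Moreover,

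$$F(q(\tau))\asymp\frac1{1+\tau},\qquad|\dot q(\tau)|\le\frac C{1+\tau},\qquad|\ddot q(\tau)|\le\frac C{(1+\tau)^2},\qquad\frac{q(\tau)}{\ln\tau}\to\hat w.$$

*Proof.* The first claims follow from $|z|\le1$ and $\langle\bar u,z\rangle\ge\gamma$ off $S$. They give $\frac d{d\tau}F(q)^{-1}\in[\gamma^2,1]$, which implies the three bounds.

Also $-\frac d{d\tau}\ln F(q)\ge\gamma|\dot q|$, so $\gamma|q(\tau)|\le\ln(1+F(0)\tau)$. Any limit point $w$ of $q(\tau)/\ln\tau$ thus has $|w|\le|\hat w|$. Since $\tau F(q(\tau))$ is bounded, Fatou's lemma shows $\langle w,z\rangle\ge1$ for almost every $z\notin S$. Hence $w=\hat w$. ∎

### 2.2 Parameter convergence

**Theorem 2.2.** With probability at least $1-\delta$, for all $t\geq0$,

$$|w_t-q(\tau_t)|^2\le C\ln\frac{2+\tau_t}\delta.$$

Applying this to both SGD and GD, and using Lemma 2.1, gives part 2 of Theorem 1.1.

The difficulty is that the two components interact. Fluctuations of $s_j$ reweight the separable examples by factors up to $e^{|s_j|}$, and those examples in turn move $s_j$. The following pair of inequalities controls both effects.

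**Lemma 2.3.** There are constants $\theta\in(0,1]$ and $\tau_*\ge\bar\eta$ such that, with

$$T_j:=\tau_j+\tau_*,\qquad r_j:=w_j-q(T_j),\qquad P_j:=e^{\theta|\Pi_\perp r_j|^2},\qquad Q_j:=e^{\theta|r_j|^2},$$

every $j$ satisfies

$$\mathbb E_jP_{j+1}\le P_j+\frac{C\eta_j}{T_j}Q_j,\qquad \mathbb E_jQ_{j+1}\le(1-c\eta_j)Q_j+C\eta_jP_j.$$

*Proof of Theorem 2.2.* With the constants of Lemma 2.3, let $\Phi_j:=P_j+(C/c)Q_j/T_j$. The terms in $\eta_jQ_j$ cancel, leaving $\mathbb E_j\Phi_{j+1}\le(1+C'\eta_j/T_j)\Phi_j$. The product of these factors over $j<t$ is at most $T_t^{2C'}$. By Ville's inequality, with probability at least $1-\delta$, $\Phi_t\le\Phi_0T_t^{2C'}/\delta$ for all $t$. Take logarithms, and note that $|q(T_t)-q(\tau_t)|\le C$. ∎

The bound is nearly tight, and the margin cannot be dropped.

**Proposition 2.4.** Consider SGD with $\eta_j=1$ in $\mathbb R^3$.

1. For some $\mu$ with a partial margin, $\limsup_t|s_t|^2\ln\ln t/\ln t>0$ almost surely.
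2. For some $\mu$ satisfying (a), and satisfying (b) with "$>0$" in place of "$\ge1$", the angle between SGD and GD almost surely has a positive limit inferior.

### 2.3 Risk convergence

Set $\sigma:=0$ for GD and $\sigma:=1$ otherwise.

**Theorem 2.5.** There are constants $c,C$ and $\eta_*\in(0,1]$ with the following property. Suppose all $\eta_j\le1$. Fix $t$ with $\tau:=\tau_t\ge C$, and put $L:=\ln\tau$. Assume for $j<t$ that

$$\sigma\eta_j\le\eta_*\ \text{ when }\tau_j\ge\tau/4,\qquad \sigma\eta_j\le L^{-3}\ \text{ when }\tau_j\ge\tau-L^2.$$

Let $\nu_t:=\sigma\sum_{j<t}\eta_j^2e^{-c(\tau-\tau_j)}$. Then for $\delta\ge e^{-cL^2}$, with probability at least $1-\delta$,

$$|s_t-\bar v|^2\le C\Big(\frac1{\tau^2}+\nu_t\ln\frac1\delta\Big),\qquad \mathcal R(w_t)-\inf\mathcal R\le C\Big(\frac1\tau+\nu_t\ln\frac1\delta\Big).$$

If $S=\{0\}$, the displayed assumptions are unnecessary, and the risk is at most $C/\tau$.

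The schedule in Theorem 1.1 meets these assumptions with $\tau\asymp t$ and $\nu_t=O(1/t)$, as checked in Appendix B. For $\eta_j=1/\sqrt{j+1}$, the excess risk of SGD is $O(\ln(1/\delta)/\sqrt t)$. For GD, the two bounds are $O(1/\tau^2)$ and $O(1/\tau)$.

The proof has three steps.

1. Theorem 2.2 makes all gradients from outside $S$ polynomially small.
2. The drift inequality below keeps $s_j$ near $\bar v$ on average, which forces $1/F(p_j)$ to grow linearly.
3. Over the final stretch, the small steps let $s_j$ contract to $\bar v$.

Define

$$\rho_j:=|s_j-\bar v|,\qquad V_j:=\cosh\rho_j-1,\qquad g_j:=\operatorname*{ess\,sup}_{z\notin S}e^{-\langle w_j,z\rangle}.$$

**Lemma 2.6.** There are constants $g_*\le1$, $c\le1/\bar\eta$ and $C$ such that whenever $g_j\le g_*$,

$$\mathbb E_jV_{j+1}\le(1-c\eta_j)V_j+C\eta_j\epsilon_j,$$

where $\epsilon_j:=\sigma\eta_j+g_j$ if $\eta_j\le1$, and $\epsilon_j:=1$ otherwise.

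## 3 Stochastic gradient descent for non-separable empirical risk minimization

Now $\mu$ is uniform on a sample $z_1,\dots,z_n$, and $\mu_j$ puts weight $\mu_{j,i}$ on example $i$. Unbiased sampling means $\mathbb E_j\mu_{j,i}=1/n$. Let $I_S:=\{i:z_i\in S\}$, and let $I_c$ be its complement.

### 3.1 A cycling lemma

The main tool is a convex function whose subgradients ignore every example that is nearly orthogonal to the current point.

**Lemma 3.1.** Let $a_1,\dots,a_n$ lie in the unit ball of $\mathbb R^d$. There are $\epsilon\in(0,1]$ and a convex function $N$, with $|r|^2\le N(r)\le2|r|^2$, such that every $r\neq0$ has a subgradient $h\in\partial N(r)$ with the following property. Whenever $\langle h,a_i\rangle\ne0$, the number $\langle r,a_i\rangle$ has the same sign and has magnitude at least $\epsilon|r|$.

*Proof.* Let $U$ range over the spans of subsets of the $a_i$, including $\{0\}$. Choose $\beta\in(0,1]$ so that $|\Pi_{U^\perp}a_i|\ge\beta$ whenever $a_i\notin U$. Set

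$$\epsilon_k:=(\beta^2/20)^{d-k},\qquad N(r):=\max_U\,(1+\epsilon_{\dim U})\,|\Pi_{U^\perp}r|^2.$$

Given $r$, take a maximizing $U$ of dimension $k$. Let $x:=\Pi_{U^\perp}r$ and $h:=2(1+\epsilon_k)x\in\partial N(r)$. Comparison with $\{0\}$ gives $|r-x|^2\le\epsilon_k|x|^2$.

If $\langle h,a_i\rangle\ne0$, then $a_i\notin U$. Enlarging $U$ by $a_i$ lowers $|x|^2$ by $\langle x,a_i\rangle^2/|\Pi_{U^\perp}a_i|^2$. Maximality of $U$ therefore gives

$$\langle x,a_i\rangle^2\ge\beta^2\,\frac{\epsilon_{k+1}-\epsilon_k}{1+\epsilon_{k+1}}\,|x|^2\ge9\epsilon_k|x|^2.$$

Since $|\langle r-x,a_i\rangle|\le\sqrt{\epsilon_k}|x|$, the signs agree, and $|\langle r,a_i\rangle|\ge2\sqrt{\epsilon_k}|x|\ge\sqrt{\epsilon_0}|r|$. ∎

**Lemma 3.2.** Let $r_j=r_0+\sum_iX_{i,j}a_i$ for $0\le j\le t$, where $X_{i,0}=0$, $|r_0|\le B$ and $|r_{j+1}-r_j|\le B$. Call an interval of indices $[k,l]$ *high* for $i$ if $\langle r_j,a_i\rangle>B$ throughout it, and *low* if $\langle r_j,a_i\rangle<-B$ throughout it. Suppose

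$$X_{i,l}-X_{i,k}\le B\ \text{ on high intervals},\qquad X_{i,l}-X_{i,k}\ge-B\ \text{ on low intervals}.$$

Then $|r_t|\le CB$, where $C$ depends only on $a_1,\dots,a_n$.

*Proof.* On each maximal high interval, replace $X_i$ by its running minimum from the start of that interval. On each maximal low interval, use the running maximum. The new sequences $\tilde X_i$ differ from $X_i$ by at most $B$, so the corresponding $\tilde r_j$ satisfy $|\tilde r_j-r_j|\le nB$.

Suppose $\epsilon|\tilde r_{j+1}|>(n+2)B$, and take $h$ from Lemma 3.1 at $\tilde r_{j+1}$. If $\langle h,a_i\rangle>0$, then $\langle r_{j+1},a_i\rangle>2B$. Thus $[j,j+1]$ is high for $i$, and $\tilde X_{i,j+1}\le\tilde X_{i,j}$. The opposite sign is symmetric. Therefore

$$N(\tilde r_{j+1})-N(\tilde r_j)\le\langle h,\tilde r_{j+1}-\tilde r_j\rangle\le0.$$

By induction, $N(\tilde r_j)\le2((n+2)B/\epsilon)^2$ for all $j$. ∎

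### 3.2 Parameter convergence under any order

For $H\ge2$, call a run *$H$-fair up to time $t$* if every interval of indices $J\subseteq[0,t)$ with $\sum_J\eta_j\ge H$ satisfies $\sum_J\eta_j\mu_{j,i}\ge1$ for every $i$. The weights may otherwise be adversarial.

**Theorem 3.3.** Any run that is $H$-fair up to time $t$ satisfies $|w_t-q(\tau_t)|\le C\ln H$.

The idea is that an example whose margin is far above its margin under $q$ is used less than $q$ uses it, while one far below is used more. This is the hypothesis of Lemma 3.2.

GD is fair with $H=n(1+3\bar\eta)$. So is any method with nonincreasing steps that visits each example once per epoch: an example's weight in one epoch is at least $1/n$ of the next epoch's total. These methods therefore stay within a constant distance of $q$.

The factor $\ln H$ is necessary. Take two orthonormal examples and unit steps, and visit the second example once every $H$ steps. Then $w_t=(\ln t,\ln(t/H))+O(1)$ for $t\ge H$.

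The same lemma locates $q$ itself. Call the sample *nondegenerate* if $\hat w$ is a combination, with strictly positive coefficients, of all the $\Pi_\perp z_i$ having $\langle\hat w,z_i\rangle=1$.

**Lemma 3.4.** For $\tau\ge16$, $|q(\tau)-\hat w\ln\tau|\le C\ln\ln\tau$. For nondegenerate samples, the bound improves to $C$.

### 3.3 Parameter convergence under random sampling

**Theorem 3.5.** Suppose the sampling is unbiased, and let $\Lambda:=\ln\ln(16/\delta)$.

1. With probability at least $1-\delta$, for all $t$, $|w_t-q(\tau_t)|\le C\ln\ln((16+\tau_t)/\delta)$.
2. With probability at least $1-\delta$, for all $t$, $|p_t-q(\tau_t)|\le C\Lambda$.
3. For each $t$, with probability at least $1-\delta$, $|s_t|\le C\Lambda$.

Part 1 holds because random sampling is fair with logarithmic $H$. Parts 2 and 3 remove the dependence on $t$ by combining Lemma 2.6 with a second use of Lemma 3.2. Part 3 cannot hold for all $t$ simultaneously, as the next result shows.

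**Theorem 3.6.** Suppose $S\ne\{0\}$, and run single-sample SGD with constant step $\eta$. Then almost surely $\limsup_t|s_t|/\ln\ln t\ge1$. Moreover, there is a constant $C_\eta$ such that for all $t\ge k\ge1$,

$$\Pr\big(|s_t|\ge\ln k-C_\eta\big)\ge n^{-k}/2.$$

*Proof of Theorem 1.2.* Nonzero vectors satisfy $\big|a/|a|-b/|b|\big|\le2|a-b|/|b|$. Part 1 thus follows from Theorem 3.5(1) and Lemma 3.4. Part 2 follows from Theorem 3.5(2,3) and Theorem 3.3 applied to GD.

In part 3, the upper bound is part 1. The lower bounds follow from Theorem 3.6, because $\big|w_t/|w_t|-\bar u\big|\ge|s_t|/|w_t|$, $|w_t|/\ln t\to1/\gamma$, and $\Pi_Sw_t^{\rm GD}$ is bounded. ∎

These results also separate two common ways of sampling. Take a nondegenerate sample with $S\neq\{0\}$ and a constant step. Random reshuffling always has directional error $O(1/\ln t)$, whereas sampling with replacement almost surely does not.

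## 4 Open problems

**Distributions without a margin.** Proposition 2.4 shows that a constant step can send SGD and GD in different directions. Exactly how fast must the steps decay to prevent this for every distribution?

**Size of the constants.** The constant in Lemma 3.2 depends on all subspaces spanned by the examples. How much of this dependence is needed in Theorem 3.5?

**An instance-free schedule.** The threshold $\eta_*$ depends on $\mu$. Can it be replaced by $1$ in Theorem 1.1?

## A Omitted proofs from Section 2.2

In one-step estimates, the index $j$ is dropped and primes denote time $j+1$. By Jensen's inequality and unbiasedness, every convex $f$ satisfies

$$\mathbb E_jf(w')\le\int f\big(w+\eta\varphi(\langle w,z\rangle)z\big)\,d\mu(z).$$

For convex potentials it therefore suffices to treat a single sample $z\sim\mu$. In that case, write $\phi:=\varphi(\langle w,z\rangle)$.

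*Proof of Lemma 2.3.* Since $m\varphi(m)\le1$, always $|w'|^2\le|w|^2+(2+\bar\eta)\eta$. Thus $|r_j|\le C\sqrt{T_j}$, with $C$ independent of $\tau_*$.

Put $\psi:=e^{-\langle\bar v+q(T),z\rangle}$. For large $T$, Lemma 2.1 gives $\langle q(T),z\rangle\ge\frac34\ln T$ for almost every $z\notin S$. So $\tau_*$ can be fixed such that, at every step and for almost every $z\notin S$,

$$\langle q(T),z\rangle\ge0,\qquad\psi\le\tfrac14,\qquad2\bar\eta\psi\,(|r|+\bar\eta)\le\tfrac12.\tag{2}$$

By the same lemma, $D:=q(T')-q(T)$ satisfies $|D|\le C\eta/T$ and $|D-\eta\dot q(T)|\le C\eta/T^2$.

*The bound on $Q$.* Using $\langle q(T),z\rangle\ge0$,

$$|r'|^2-|r|^2=2\eta\phi\langle r,z\rangle-2\langle r,D\rangle+|\eta\phi z-D|^2\le2\eta\phi\langle w,z\rangle+C\eta.$$

This is always at most $C_1\eta$ for a constant $C_1$. When $s\neq0$, by (1) it is at most $C_1\eta-\kappa\eta|s|$ with probability at least $\kappa$.

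Set $\theta:=\min\{1,\kappa/(4\bar\eta C_1)\}$ and $K:=1/(\theta\kappa\bar\eta)$. If $|s|\ge K$, then

$$\frac{\mathbb E_jQ'}Q\le e^{\theta C_1\eta}\big(1-\kappa(1-e^{-\eta/\bar\eta})\big)\le e^{-\kappa\eta/(4\bar\eta)}\le1-c\eta.$$

If $|s|<K$, then $Q\le CP$ and $Q'\le(1+C\eta)Q$. The claim holds in both cases.

*The bound on $P$.* Let $Y:=\langle\Pi_\perp r,z\rangle+\bar\eta$. Expand the square, and use the bounds on $D$ and $|r|$ together with $\mathbb E_c\psi\le C/T$. This gives

$$|\Pi_\perp r'|^2-|\Pi_\perp r|^2\le2\eta\phi Y\mathbf 1_{z\notin S}-2\eta\,\mathbb E_c[\psi Y]+C\eta/T.\tag{3}$$

The key claim is that for almost every $z\notin S$,

$$e^{2\theta\eta\phi Y}-1-2\theta\eta\psi Y\le C\eta\psi e^{C|s|}.\tag{4}$$

Let $b:=|s|+|\bar v|+\bar\eta$. Then $e^{-\langle w,z\rangle}$ is within a factor $e^b$ of $\psi e^{-Y}$. There are three cases.

- If $Y\ge0$, then $\phi Y\le\psi e^b$, and also $\phi Y\le Y\min\{1,e^{b-Y}\}\le b+1$. Now (4) follows from $e^u-1\le ue^u$.
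- If $-b-2\le Y<0$, the left side of (4) is at most $2\theta\eta\psi(b+2)$.
- If $Y<-b-2$, then $\phi\ge\frac12\min\{1,e^2\psi\}\ge2\psi$. By (2), $u:=2\theta\eta\psi|Y|\le1/2$. So the left side of (4) is at most $e^{-2u}-1+u\le0$.

Let $a:=2\theta\eta\,\mathbb E_c[\psi Y]$, which has $|a|\le1/2$ by (2). Combining (3) and (4) with $(1+a)e^{-a}\le1$,

$$\frac{\mathbb E_jP'}P\le\Big(1+a+\frac{C\eta e^{C|s|}}T\Big)e^{-a+C\eta/T}\le1+\frac{C\eta e^{C|s|}}T.$$

Finally, $e^{C|s|}\le C'e^{\theta|s|^2}=C'Q/P$. ∎

*Proof of Proposition 2.4, part 1.* Let $z=e_3$ with probability $1/2$. Otherwise let $z$ be uniform on the unit circle of $S=e_3^\perp$.

If $|s|^2\le k$ with $k\geq1$, then with probability at least $c/\sqrt k$ the next sample lies in $S$ and has $\langle s,z\rangle\in[0,1]$. This raises $|s|^2$ by at least $\varphi(1)^2>1/14$. From any state, $|s|^2$ therefore exceeds $k$ within $15k$ steps with probability at least $(c/\sqrt k)^{15k}$.

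For $k=\lfloor\ln t/(20\ln\ln t)\rfloor$ and large $t$, this probability is at least $t^{-1/2}$. The interval $[t,2t]$ holds $\lfloor t/(15k)\rfloor$ successive trials, so the Borel–Cantelli lemma gives the claim. ∎

*Proof of Proposition 2.4, part 2.* Let $\varepsilon$ be a uniform sign, and let $x$ be independent and uniform on $[0,1]$. Let $2z$ equal $(\varepsilon,0,0)$, $(\varepsilon,x,0)$ or $(0,0,x)$, each with probability $1/3$. The stated conditions hold with $S=\mathbb Re_1$ and $w=(0,1,1)$.

Write the iterates as $2(\omega,a,b)$. By symmetry, GD has $\omega=0$ and $a=b$. It suffices to show that SGD has $\liminf a_t/b_t>1$.

Put $f_\omega(y):=(\varphi(y+\omega)+\varphi(y-\omega))/2$. For $y>0$, this is strictly increasing in $|\omega|$. Both $a$ and $b$ are nondecreasing, with conditional mean increments

$$\frac1{12}\int_0^1xf_\omega(ax)\,dx\qquad\text{and}\qquad\frac1{12}\int_0^1xf_0(bx)\,dx.$$

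Each is bounded below while its coordinate is bounded, so $a,b\to\infty$ almost surely. Moreover,

$$\mathbb E_j[a_{j+1}^3-a_j^3]\ge\frac14\int_0^{a_j}yf_{\omega_j}(y)\,dy,\qquad\mathbb E_j[b_{j+1}^3-b_j^3]\to h:=\frac14\int_0^\infty yf_0(y)\,dy.$$

If $|\omega_j|<1/20$, then a sample of the first type gives $|\omega_{j+1}|\ge1/20$. The times with $|\omega_j|\ge1/20$ thus have positive lower density. Hence $A_t:=\sum_{j<t}\mathbb E_j[a_{j+1}^3-a_j^3]$ satisfies $\liminf A_t/t>h$.

The martingale $M_t:=a_t^3-A_t$ has predictable variation

$$\langle M\rangle_t\le C(1+a_t^2)A_t=O\big(\max\{a_t^3,A_t\}^{5/3}\big).$$

The martingale strong law gives $M_t=O(1+\langle M\rangle_t^{0.55})$ almost surely, so $a_t^3/A_t\to1$. The same argument gives $b_t^3/t\to h$. ∎

## B Omitted proofs from Section 2.3

Azuma's inequality is used in its maximal form: a martingale started at $0$, with increments bounded by constants $b_j$, ever leaves $[-x,x]$ with probability at most $2\exp(-x^2/(2\sum_jb_j^2))$.

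For $s\in S$ and $\rho=|s-\bar v|$, write $\nabla\mathcal R_S(s)=G(s-\bar v)$, where $G$ is the Hessian over $S$ averaged along $[\bar v,s]$. The eigenvalues of $G$ lie in $[c\min\{1,1/\rho\},1/4]$. So for $\eta\le1$,

$$|s-\eta\nabla\mathcal R_S(s)-\bar v|\le\rho-c\eta\min\{\rho,1\}.\tag{5}$$

*Proof of Lemma 2.6.* First suppose $\rho\ge K$ for a large constant $K$. Since $V$ is convex in $w$, consider a single sample. Always $|\rho'-\rho|\le\eta$. If $z\notin S$, then $\rho'-\rho\le\eta g_*$. If $z\in S$, then

$$\rho'-\rho\le\frac{\rho'^2-\rho^2}{2\rho}\le\frac{2\eta\phi\langle s,z\rangle+C\eta}{2\rho}.$$

The right side is at most $C\eta/K$. On the event in (1) with $v=s$, it is at most $-\kappa\eta/4$. Since $\sinh\asymp V$ on $[\rho-\bar\eta,\rho+\bar\eta]$,

$$\mathbb E_jV'-V\le\eta V\,(C/K+Cg_*-c).$$

Taking $K$ large and $g_*$ small settles this case.

Now suppose $\rho<K$. If $\eta>1$, the claim follows from $V'\le C$. If $\eta\le1$, then (5) gives $|\mathbb E_js'-\bar v|\le(1-c\eta)\rho+\eta g$. The function $v\mapsto\cosh|v-\bar v|$ is smooth, and $|s'-\mathbb E_js'|\le2\sigma\eta$. A Taylor expansion around $\mathbb E_js'$, followed by convexity of $\cosh$, yields

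$$\mathbb E_jV'\le\cosh\big((1-c\eta)\rho+\eta g\big)-1+C\sigma\eta^2\le(1-c\eta)V+C\eta(g+\sigma\eta).\qquad∎$$

*Proof of Theorem 2.5.* **Step 1.** Call $j\leq t$ *good* if $|w_j-q(\tau_j)|\le L/20$. By Theorem 2.2, all these indices are good except with probability $e^{-c_1L^2}$, for some constant $c_1>0$. This is at most $\delta/4$ when the constant $c$ in the statement is small enough. By Lemma 2.1, for large $\tau$, a good index with $\tau_j\ge\tau/4$ has

$$e^{\rho_j}\le\tau^{0.1},\qquad g_j\le\tau^{-0.9},\qquad F(p_j)\ge\tau^{-1.1}.\tag{6}$$

**Step 2.** Consider such an index. Off $S$, the ratio $\varphi(\langle w,z\rangle)/e^{-\langle\bar v+p,z\rangle}$ lies in $[e^{-\rho}(1-g),e^\rho]$. Hence

$$\big|\mathbb E_j[p'-p]+\eta\nabla F(p)\big|\le\eta F(p)(e^\rho-1+g),\qquad|p'-p|\le\eta g.$$

The gradient and Hessian of $1/F$ have norms at most $1/F$ and $3/F$. Taylor expansion and (6) give

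$$\mathbb E_j\frac1{F(p')}-\frac1{F(p)}\ge\eta\big(\gamma^2-(e^\rho-1)-C\tau^{-0.7}\big).$$

Note that $e^\rho-1\le\gamma^2/4+CV$. Let $Z_j:=1/F(p_j)-AV_j$. By Lemma 2.6, a large enough constant $A$ absorbs the term $CV$. For small $\eta_*$ and large $\tau$, it follows that

$$\mathbb E_jZ'-Z\ge\gamma^2\eta/2,\qquad|Z'-Z|\le C\eta\tau^{0.2}.$$

Start $Z$ at the first index with $\tau_j\ge\tau/4$, and stop it at the first index that is not good. By Azuma's inequality, its martingale part stays within $\gamma^2\tau/20$ except with probability $2e^{-c\tau^{0.6}}\le\delta/4$. When all indices are good, its initial value is at least $-A\tau^{0.1}$. Outside the two failure events, therefore,

$$F(p_j)\le C/\tau\qquad\text{for all }j\le t\text{ with }\tau_j\ge\tau/2.\tag{7}$$

If $S=\{0\}$, then $V=0$, no smallness of the steps was needed, and (7) finishes the proof.

**Step 3.** For the indices in (7), write

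$$s_{j+1}=s_j-\eta_j\nabla\mathcal R_S(s_j)+\eta_jk_j+\eta_j\xi_j,$$

where $|k_j|\le e^{\rho_j}F(p_j)\le Ce^{\rho_j}/\tau$, $\mathbb E_j\xi_j=0$ and $|\xi_j|\le2\sigma$.

Going backward from $t$, form consecutive blocks $J_1,\dots,J_M$, each with total step in $[1,2]$, where $M:=\lfloor L^2/2\rfloor$. Let $v_m:=\sum_{J_m}\eta_j^2$. Apply Azuma's inequality to each coordinate and each block. Except with probability $\delta/2$, for every $m$ the partial sums of $\eta_j\xi_j$ within $J_m$ have norm at most

$$d_m:=C\sigma\sqrt{v_m\ln(2m/\delta)}\le CL^{-1/2}.$$

Let $\rho^{(m)}$ be the value of $\rho$ at the start of $J_m$, with $\rho^{(0)}:=\rho_t$. Within $J_m$, compare $s_j$ with GD on $\mathcal R_S$ from the same starting point. By the discrete Grönwall inequality, they differ by at most $Cd_m+Ce^{\rho^{(m)}}/\tau$. So (5) gives, for a constant $c_2\in(0,1)$,

$$\rho^{(m-1)}\le\rho^{(m)}-c_2\min\{\rho^{(m)},1\}+Cd_m+Ce^{\rho^{(m)}}/\tau.$$

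For large $\tau$, the last two terms total at most $c_2/2$ by (6). Since $\rho^{(M)}\le L$, the sequence reaches $[0,1]$ within $O(L)$ blocks and stays there. At least $M/2$ blocks remain, and on them the recursion is linear. Thus

$$\rho_t\le(1-c_2)^{M/2}+\frac C\tau+C\sum_m(1-c_2)^md_m.$$

The first term is at most $1/\tau$. By Cauchy–Schwarz, and since $\tau-\tau_j\le2m$ on $J_m$, the square of the sum is at most $C\nu_t\ln(1/\delta)$. This proves the first bound. The second follows from

$$\mathcal R(w_t)-\inf\mathcal R\le\rho_t^2/8+e^{\rho_t}F(p_t).\qquad∎$$

*Proof of Theorem 1.1, part 1.* The schedule has $\eta_*t/2\le\tau\le t$. If $k:=j-t/2\ge\sqrt{t/\eta_*}$, then

$$\tau-\tau_j\ge\int_k^{t/2}\frac t{u^2}\,du=\frac tk-2,\qquad\text{so}\qquad\eta_j\le\frac{(\tau-\tau_j+2)^2}t.$$

The first such index has step at least $\eta_*/4$. Hence $\eta_j\le4(\tau-\tau_j+2)^2/t$ for every $j<t$. This verifies the assumptions of Theorem 2.5 for large $t$, and gives

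$$\nu_t\le\frac4t\sum_{j<t}\eta_j(\tau-\tau_j+2)^2e^{-c(\tau-\tau_j)}\le\frac Ct.\qquad∎$$

## C Omitted proofs from Section 3.2

Write $m_i(T):=\langle q(T),z_i\rangle$, which vanishes for $i\in I_S$. For $i\in I_c$, let $\beta_i(T):=\frac1ne^{-\langle\bar v,z_i\rangle-m_i(T)}$, so that $\dot q=\sum_{I_c}\beta_i\Pi_\perp z_i$.

*Proof of Theorem 3.3.* The first task is to express $\dot q$ through the unprojected examples. The vector $-\sum_{I_c}\beta_i\Pi_Sz_i$ lies in $S$ and has norm at most $C/T$. Using a fixed linear right inverse, write it as $\sum_{I_S}\zeta_i(T)z_i$ with $|\zeta_i|\le C/T$.

Put $H':=H+\bar\eta$, and for $i\in I_S$ define

$$\beta_i(T):=\zeta_i(T)+\frac{\varphi(\langle\bar v,z_i\rangle)}{4H'}.$$

Optimality of $\bar v$ gives $\sum_{I_S}\varphi(\langle\bar v,z_i\rangle)z_i=0$. Therefore $\dot q=\sum_{i=1}^n\beta_iz_i$.

Let $T_*:=C_0H'$ for a large constant $C_0$. Then for all $i$ and $T,T'\ge T_*$,

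$$\frac c{H'}e^{-m_i(T)}\le\beta_i(T)\le\min\Big\{Ce^{-m_i(T)},\frac1{2H'}\Big\},\qquad|m_i(T)-m_i(T')|\le1\ \text{ if }|T-T'|\le H'.\tag{8}$$

Set $T_j:=T_*+\tau_j$. Apply Lemma 3.2 with $a_i:=z_i$, $r_j:=w_j-q(T_j)$, and

$$X_{i,j+1}-X_{i,j}:=\eta_j\mu_{j,i}\varphi(\langle w_j,z_i\rangle)-\int_{T_j}^{T_{j+1}}\beta_i.\tag{9}$$

Take $B:=C_1\ln H$ with $C_1$ large. This bounds $|r_0|$ and all the increments of $r$. It remains to check the two kinds of interval.

- On a high interval, $\varphi(\langle w_j,z_i\rangle)\le e^{-B-m_i(T_j)}$. By (8), every increment (9) is nonpositive.
- Cut the steps of a low interval into windows with total step in $[H,H']$, followed by a remainder with total step below $H$. Consider a window starting at time $T$. By fairness, the first terms of (9) sum to at least $\frac12\min\{1,e^{B-1-m_i(T)}\}$. By (8), the integrals sum to at most $\min\{\frac12,CH'e^{1-m_i(T)}\}$. So each window has a nonnegative total, and the remainder loses at most $1/2$.

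Hence $|r_t|\le C\ln H$. Finally, $|q(T_t)-q(\tau_t)|\le C\ln(1+T_*)\le C\ln H$. ∎

*Proof of Lemma 3.4.* Let $a_i:=\Pi_\perp z_i$ for $i\in I_c$. The optimality conditions for $\hat w$ give $\hat w=\sum_i\alpha_ia_i$, where $\alpha_i\ge0$, and $\alpha_i>0$ only if $\langle\hat w,a_i\rangle=1$.

For $0\le j\le J:=\lfloor\ln\tau\rfloor$, put $r_j:=q(e^j)-j\hat w$. The path $q$ moves by at most $C$ during $[e^j,e^{j+1}]$. So $r_{j+1}-r_j=\sum_i(b_{i,j}-\alpha_i)a_i$ is bounded, where

$$b_{i,j}:=\int_{e^j}^{e^{j+1}}\beta_i\asymp e^{-j(\langle\hat w,a_i\rangle-1)}\,e^{-\langle r_j,a_i\rangle}.$$

If $\alpha_i>0$, then $b_{i,j}-\alpha_i$ is negative on high intervals and positive on low ones, once $B$ exceeds a constant. If $\alpha_i=0$, these increments are positive, and on a high interval they total at most

$$Ce^{-B}\sum_{j<J}e^{-j(\langle\hat w,a_i\rangle-1)}.$$

Lemma 3.2 thus applies with $B=C+\ln J$. For a nondegenerate sample, choose $\alpha$ so that $\alpha_i=0$ only when $\langle\hat w,a_i\rangle>1$. The sum is then bounded, and $B=C$ suffices. ∎

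## D Omitted proofs from Section 3.3

*Proof of Theorem 3.5.* **Part 1.** Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb E_je^{-\eta_j\mu_{j,i}/\bar\eta}\le e^{-\eta_j/(2n\bar\eta)}.$$

So a fixed interval with total step at least $h$ gives example $i$ weight below $1$ with probability at most $e^{1-h/(2n\bar\eta)}$.

For integers $k\ge0$, apply this to $\{j:k\le\tau_j<k+h_k\}$, where $h_k:=C\ln((2+k)/\delta)$. This interval has total step at least $h_k-\bar\eta$. For large $C$, the failure probabilities sum over $i$ and $k$ to at most $\delta$.

Any interval in $[0,t)$ with total step at least $H:=h_{\lceil\tau_t\rceil}+1$ contains one of these intervals. The run is thus $H$-fair up to time $t$, and Theorem 3.3 applies.

**Setup for parts 2 and 3.** Let $T_0:=\ln(16/\delta)^{C_0}$ for a large constant $C_0$, and let $t_0$ be the first index with $\tau_{t_0}\ge T_0$. Define the stopping time

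$$\omega:=\min\big\{j\ge t_0:\ |w_j-q(\tau_j)|>\tfrac1{10}\ln\tau_j\big\}.$$

For $j\ge t_0$, the bound in part 1 is at most $C(\ln(\tau_j)/C_0+\ln\ln\tau_j)$. So $\omega=\infty$ on the event of part 1. That event also gives both remaining claims at times with $\tau_t\le3T_0$.

For $t_0\le j<\omega$, Lemma 2.1 and the bound $e^{-m_i}\le CF(q)$ for $i\in I_c$ give

$$e^{\rho_j}\le C\tau_j^{0.1},\qquad g_j\le C\tau_j^{-0.9}\le g_*,\qquad\langle p_j,z_i\rangle\ge0\ \text{ for all }i.\tag{10}$$

For these $j$, Lemma 2.6 gives

$$\mathbb E_jV_{j+1}\le(1-c\eta_j)V_j+C\eta_j.\tag{11}$$

The constants in (10), (11), and in (12), (13) below, do not depend on $C_0$.

**Part 2.** Fix $i\in I_c$ and put $f_j:=e^{-m_i(\tau_j)}$. Then $f_j\le C/\tau_j$ and $|f_{j+1}-f_j|\le C\eta_j/\tau_j^2$. Consider the martingales

$$\sum_jf_j(V_{j+1}-\mathbb E_jV_{j+1})\qquad\text{and}\qquad\sum_jf_j\eta_j(\mu_{j,i}-1/n),$$

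started at $t_0$ and stopped at $\omega$. Their increments are at most $C\eta_j\tau_j^{-0.9}$, and the squares of these bounds sum to at most $CT_0^{-0.8}$. By Azuma's inequality, except with probability $\delta$, they remain in $[-1,1]$ for every $i$. Work on this event and that of part 1.

For a finite interval $J\subseteq[t_0,\infty)$, let $W:=\sum_J\eta_jf_j$. Summation by parts and (10) give $\sum_Jf_j(V_j-V_{j+1})\le C$. Multiply (11) by $f_j$, sum over $J$, and use $e^{|s_j|}\le C(1+V_j)$. The result is

$$\sum_J\eta_jf_je^{|s_j|}\le C(W+1).\tag{12}$$

The second martingale gives $\sum_J\eta_jf_j\mu_{j,i}\ge W/n-2$. By (12), for a large constant $K$,

$$\sum_J\eta_jf_j\mu_{j,i}\mathbf 1_{|s_j|\le K}\ge\frac W{2n}-3.\tag{13}$$

Apply Lemma 3.2 from time $t_0$, with $r_j:=p_j-q(\tau_j)$ and $a_i:=\Pi_\perp z_i$ for $i\in I_c$. The coefficient increments are (9) with $\tau_j$ in place of $T_j$. Over $J$, the integrals in (9) sum to a quantity $\asymp W$. Let $B_0$ be a large constant.

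- If $\langle r_j,a_i\rangle>B_0$ on $J$, then by (12) the first terms of (9) sum to at most $Ce^{-B_0}(W+1)$. The net change is at most $1$.
- If $\langle r_j,a_i\rangle<-B_0$ on $J$, then $\varphi(\langle w_j,z_i\rangle)\ge\frac12e^{B_0-K}f_j$ whenever $|s_j|\le K$. Here $C_0$ is chosen after $B_0$, so that $e^{B_0-K}f_j\le1$. By (13), the net change is at least $-\frac32e^{B_0-K}$.

The lemma therefore applies with $B=C\Lambda\ge B_0$, which proves part 2.

**Part 3.** Suppose $\tau_t>3T_0$. Let $k$ be the last index with $\tau_k\le\tau_t-T_0$, so that $k\ge t_0$. Induction from $t_0$ using (10) and (11) gives $\mathbb E[V_k\mathbf 1_{\omega>k}]\le CT_0^{0.1}$.

By (11), there is a constant $K'$ such that $t_0\le j<\omega$ and $|s_j|>K'$ imply both $V_j\ge1$ and $\mathbb E_jV_{j+1}\le e^{-c\eta_j/2}V_j$. Iterating from $k$ to $t$,

$$\Pr\big(\omega>t,\ |s_j|>K'\text{ for all }k\le j\le t\big)\le CT_0^{0.1}e^{-cT_0/2}\le\delta.$$

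Outside this event, and on the event of part 1, some $l\in[k,t]$ has $|s_l|\le K'$. Apply Lemma 3.2 to $s_l,\dots,s_t$ with the vectors $\Pi_Sz_i$. The coefficient increments $\eta_j\mu_{j,i}\varphi(\langle w_j,z_i\rangle)$ are nonnegative. Since $\langle p_j,z_i\rangle\ge0$, on a high interval they total at most $(T_0+\bar\eta)e^{-B}$. So $B=C\ln T_0$ suffices, and $|s_t|\le C\Lambda$.

Parts 2 and 3 each fail with probability at most $2\delta$. Halving $\delta$ only changes the constants. ∎

*Proof of Theorem 3.6.* Pick a nonzero $z_i\in S$, and let $m:=\langle s,z_i\rangle\le|s|$. A step on $z_i$ raises $m$ by $\eta|z_i|^2\varphi(m)$. By convexity, it raises $m+e^m$ by at least $\eta|z_i|^2$. If the $k$ samples starting at time $j$ all equal $z_i$, then

$$2e^{|s_{j+k}|}\ge k\eta|z_i|^2-|s_j|.\tag{14}$$

Take $k:=\lfloor\ln t/(2\ln n)\rfloor$. The probability that $[t,2t]$ contains no such run is at most $\exp(-\lfloor t/k\rfloor t^{-1/2})$, which is summable in $t$. Also $|s_j|=O(\ln\ln j)$ almost surely, by Theorem 3.5(1). The first claim now follows from (14) and the Borel–Cantelli lemma.

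For the second claim, Theorem 3.5(3) gives $|s_{t-k}|\le C$ with probability at least $1/2$. Independently, the next $k$ samples all equal $z_i$ with probability at least $n^{-k}$. Apply (14), enlarging $C_\eta$ to cover bounded $k$. ∎
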